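# ON DUALITY WITH MANY WEAKLY CONVEX CONSTRAINTS IN GENERAL POSITION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study programs on the unit sphere of $\mathbb R^n$ with $O(n)$ independently and uniformly rotated constraints, each constraint set lying at mean distance $o(1)$ from a random point. The constraints are replaced by one multiplier and one number $c$, the sum of their mean squared distances. This gives an asymptotic lower bound for Lipschitz objectives and arbitrary closed constraint sets. In particular, the program is infeasible with high probability when $c\ge 1+\varepsilon$. A converse duality theorem is proved for uniformly weakly convex data. If the dual has a nondegenerate solution satisfying a mean square curvature condition, then its value is asymptotically attained by points whose squared distances to the constraint sets have sum tending to zero.

2020 *Mathematics subject classification*: 90C26, 90C46, 60D05.

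## 1. Introduction and preliminaries

This paper concerns two problems.

(P) Minimize $f_0(x)$ subject to $f_i(U_ix)\le0$, $i=1,\dots,m$, $|x|=1$.

(D) Maximize $\lambda\sqrt c+\mathbb E\,[f_0(\xi)+\mu(|\xi|^2-1)-\lambda\langle g,\xi\rangle]$ subject to $\lambda\ge0$, $\rho_0+\mu>0$, $0\in\partial f_0(\xi)+2\mu\xi-\lambda g$.

Here the $U_i$ are independent and Haar distributed on $SO(n)$, $g$ is a centred Gaussian vector with covariance $I/n$, and $\xi=\xi(g)$. In (D), $f_0$ is $\rho_0$-convex, that is, $f_0-\rho_0|\cdot|^2$ is convex [23]. Let $S$ be the unit sphere, $\theta$ a uniform point of $S$, and $d_i$ the Euclidean distance to $A_i=\{y\in S:f_i(y)\le0\}$. Put
$$c=\sum_{i=1}^m\mathbb E\,d_i(\theta)^2,\qquad e(x)=\Big(\sum_{i=1}^m d_i(U_ix)^2\Big)^{1/2}.$$
The constraints enter (D) only through $c$, while $e(x)$ measures their violation at $x\in S$.

Jeyakumar [10] extended Wolfe's duality [24] to $\rho_i$-convex functions under the sign condition $\rho_0+\sum\lambda_i\rho_i\ge0$. This condition adds the negative curvatures as if they all acted in the same direction. With many constraints the resulting bound can ignore the constraints altogether (Example 4.1). We ask what replaces it when the constraints are in general position.

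All data may depend on $n$, and $n\to\infty$. We assume, with fixed $K\ge1$ and $L$,

(H1) $m\le Kn$; the $A_i$ are nonempty and closed; $\max_i\mathbb E\,d_i(\theta)\to0$; and $f_0$ is $L$-Lipschitz on $\mathbb R^n$.

Under (H1), asymptotic weak duality holds for bounded $\lambda$, with no convexity or smoothness of the constraints (Theorem 3.1). For uniformly weakly convex constraints, a nondegenerate dual solution yields nearly feasible points with the same value, provided that a mean square curvature condition holds (Theorem 4.1). For $f_0(x)=-\langle a,x\rangle$, with $|a|=1$ and $c<1$, the dual value is $-\sqrt{1-c}$ whatever the shapes of the constraints.

The closest earlier results are the following. For half-spaces, $c=1$ is Gardner's capacity formula [8]. It was proved in the convex case by Shcherbina and Tirozzi [20], and as an upper bound for all margins by Stojnic [21]. For convex cones, the threshold follows from the approximate kinematic formula [1]. McCoy and Tropp [13, Theorem 3.5] extended that formula to many convex cones, allowing a number proportional to $n$. If the $U_i$ are replaced by Gaussian matrices, the analogue of our lower bound follows from Gordon's theorem [9]. A single Haar matrix is treated in [22] for least squares and in [17] for the Ising model. Systems of Gaussian nonlinear equations are studied in [16] and, by methods of physics, in [11]. Our constraint sets have arbitrary shape and there may be order $n$ of them, so an error $o(1)$ for each rotation would be too large.

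The paper is arranged as follows. Section 2 proves a comparison inequality for many rotations, by exchanging each rotation for a random conformal flow. Section 3 deduces weak duality. Section 4 contains converse duality and examples.

We write $\|\cdot\|$ for the Hilbert–Schmidt norm and $C$ for constants independent of $n$. *With high probability* means with probability tending to one. We use two standard facts (see [14, Chapter 5]).

* The Poincaré inequalities $\operatorname{Var}\varphi(g)\le\mathbb E|\nabla\varphi|^2/n$ and, on $S^m$, $\operatorname{Var}\Phi\le\mathbb E|\nabla\Phi|^2/(n-1)$ hold.
* A 1-Lipschitz function on $S$ or $SO(n)^m$ deviates from its mean by $t$ with probability at most $2e^{-nt^2/C}$, with $C$ absolute. The product carries the $\ell_2$ sum of the Hilbert–Schmidt metrics.

Thus, under (H1), the number $h=\max_i\mathbb E\,d_i(\theta)+n^{-1/4}$ satisfies
$$h\to0,\qquad \mathbb P(d_i(\theta)\ge h)\le2e^{-\sqrt n/C}.\tag{1}$$

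Call a nonempty closed set $A\subset S$ *$\kappa$-weakly convex*, where $\kappa\ge0$, if the following holds. Whenever $p\in A$ is nearest to some $y\in S$, and $\nu=y-\langle y,p\rangle p$,
$$\langle\nu,z-p\rangle\le\kappa|\nu|\,|z-p|^2\qquad(z\in A).$$
This is a spherical form of positive reach [7, 23], and the next lemma is standard.

LEMMA 1.1. (i) *Let $f$ be $\rho$-convex. Suppose that, whenever $p\in S$, $f(p)=0$ and $w\in\partial f(p)$, the vector $w^T=w-\langle w,p\rangle p$ is nonzero and $\frac12\langle w,p\rangle-\rho\le\kappa|w^T|$. Then $\{y\in S:f(y)\le0\}$, if nonempty, is $\kappa$-weakly convex.*

(ii) *Let $A$ be $\kappa$-weakly convex, with distance function $d$, and put $k=\kappa d+d^2/4$. On $\{y\in S:d(y)<1/(4\kappa+2)\}$ the nearest point map $\pi$ is single valued and 2-Lipschitz, and*
$$(1-k(y)-k(y'))\,|\pi(y)-\pi(y')|^2\le\langle y-y',\pi(y)-\pi(y')\rangle.\tag{2}$$

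PROOF. (i) By the multiplier rule [4], either $\nu=0$, or $f(p)=0$ and $\nu$ is a positive multiple of some $w^T$. In the second case $\langle w,z-p\rangle\le-\rho|z-p|^2$ for feasible $z$. Now use $\langle p,z-p\rangle=-|z-p|^2/2$.

(ii) Since $y-p=\nu-\frac12d^2p$ and $|\nu|\le d$, we have $\langle y-p,z-p\rangle\le k(y)|z-p|^2$. Adding two such inequalities gives (2). On the stated set $k\le1/4$. ∎

For converse duality we shall also assume

(H2) $A_i$ is $\kappa_i$-weakly convex, where $\kappa_i\le\kappa$ and $\kappa$ is fixed.

The mean square curvature of the constraints is then measured by
$$v=\frac1n\sum_{i=1}^m\mathbb E\Big[\|D\pi_i(\theta)-I\|^2;\ d_i(\theta)<\frac1{4\kappa+2}\Big],$$
where $D\pi_i$ and $I$ are restricted to the tangent space of $S$.

## 2. A comparison inequality

The first lemma permits a reduction to finite subsets of $S$. Its increment estimate is an observation of Schechtman [19].

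LEMMA 2.1. *Let $m\le Kn$, let $\varphi_i:S\to\mathbb R$ be 1-Lipschitz, and put $\varphi(x)=(\varphi_i(U_ix))_{i\le m}$. For large $n$, with probability at least $1-e^{-n}$,*
$$|\varphi(x)-\varphi(x')|\le\omega(r):=Cr\sqrt{K+\log(2/r)}\quad\text{whenever }|x-x'|\le r\le1.$$

PROOF. Condition on $U_i(x+x')$. Then $\varphi_i(U_ix)-\varphi_i(U_ix')$ is an odd 2-Lipschitz function of $U_i(x-x')/2$. This vector is uniform on a sphere of radius $|x-x'|/2$ and dimension at least $n-2$. Concentration and independence give
$$\mathbb E\exp\Big(\frac{n|\varphi(x)-\varphi(x')|^2}{C|x-x'|^2}\Big)\le2^m .$$
For $l\ge0$ choose a $2^{-l}$-net $N_l$ with at most $(3\cdot2^l)^n$ points. By a union bound, outside an event of probability $e^{-(l+2)n}$,
$$|\varphi(x)-\varphi(x')|\le C\sqrt{K+l}\,|x-x'|\qquad(x,x'\in N_l\cup N_{l+1}).$$
Approximate $x$ and $x'$ in successive nets, starting at the level with $2^{-l-1}<r\le2^{-l}$, and sum. ∎

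THEOREM 2.1. *Let $n\ge36$ and $m\le Kn$. Let $T\subset S$ be nonempty with at most $e^{Kn}$ points, and let $H:T\to\mathbb R$. Let $\Phi$ be Lipschitz on $S^m$, with*
$$\sum_i|\nabla_i\Phi|^2\le1,\qquad\max_i|\nabla_i\Phi|\le\delta$$
*almost everywhere. Then, for $0<\eta\le1$ and independent uniform points $\theta_i$,*
$$\mathbb E\min_{x\in T}[H(x)+\Phi(U_1x,\dots,U_mx)]\ \ge\ \mathbb E\,\Phi(\theta_1,\dots,\theta_m)+\mathbb E\min_{x\in T}[H(x)-\langle g,x\rangle]-\mathcal R,$$
*where $\mathcal R=(K+2)\eta+3/n+4e^{54K}\delta^2\eta^{-3}$.*

PROOF. Averaging over small rotations of the factors, we may assume that $\Phi$ is smooth. Put $\beta=n/\eta$. For an array $Y=(y_i^x)_{i\le m,\,x\in T}$ of unit vectors and for $G\in\mathbb R^n$, define
$$E_x=H(x)-\langle G,x\rangle+\Phi(U_1y_1^x,\dots,U_my_m^x),$$
$$F=-\frac1\beta\log\sum_{x\in T}e^{-\beta E_x},\qquad\Psi(Y,G)=\mathbb E_UF .$$
Then $\min E_x-K\eta\le F\le\min E_x$. Let $\operatorname{Av}$ denote the average over independent $x,x'\in T$ with weights proportional to $e^{-\beta E_x}$. For any vector field $V$,
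$$V^2F=\operatorname{Av}V^2E_x-\frac\beta2\operatorname{Av}(VE_x-VE_{x'})^2.\tag{3}$$

*The flow.* Let $B_0,\dots,B_m$ be standard Brownian motions in $\mathbb R^n$, independent of each other and of the $U_i$. With $P_y=I-yy^T$, let
$$dy_i^x=P_{y_i^x}\,dB_i-\tfrac{n-1}2y_i^x\,ds,\quad y_i^x(0)=x;\qquad dG=e^{\eta-(n-1)s/2}\,dB_0,\quad G(0)=0.$$
The first equation is the gradient Brownian flow of the sphere, which is conformal [2].

For $y=y_i^x$, $y'=y_i^{x'}$ and $q=\langle y,y'\rangle$, Itô's formula gives
$$dq=(1-q)\,[\langle y+y',dB_i\rangle+(n-2-q)\,ds].$$
Hence $d\log(1-q)=-\langle y+y',dB_i\rangle-(n-1)\,ds$ when $x\ne x'$, and
$$|y_i^x-y_i^{x'}|^2=|x-x'|^2e^{-(n-1)s-N_i^x-N_i^{x'}},\qquad N_i^x=\int_0^s\langle y_i^x,dB_i\rangle.\tag{4}$$
For each $x$, the process $N^x=(N_i^x)_{i\le m}$ is a standard Brownian motion in $\mathbb R^m$.

*The generators.* The generator of $Y$ is $\mathcal A=\frac12\sum_{i,k}V_{ik}^2$, where $V_{ik}$ moves every $y_i^x$ with velocity $P_{y_i^x}e_k$. Let $\mathcal B=\frac12\sum_i\sum_{k<l}R_{ikl}^2$, where $R_{ikl}$ rotates all the $y_i^x$, $x\in T$, in the coordinate plane $(k,l)$. Haar invariance gives $\mathcal B\Psi=0$. On a function of one point of $S^m$, both operators are half the Laplacian. So $\mathcal AE_x=\mathcal BE_x$.

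Fix $i,x,x'$. Let $p$ and $p'$ be the tangential gradients of $E_x$ at $y=y_i^x$ and of $E_{x'}$ at $y'=y_i^{x'}$. Then
$$\sum_k(V_{ik}E_x-V_{ik}E_{x'})^2=|p-p'|^2,$$
$$\sum_{k<l}(R_{ikl}E_x-R_{ikl}E_{x'})^2=|p|^2+|p'|^2-2\langle p,p'\rangle\langle y,y'\rangle+2\langle p,y'\rangle\langle p',y\rangle.$$
With $z=y-y'$, the second expression minus the first is
$$|z|^2\langle p,p'\rangle-2\langle p,z\rangle\langle p',z\rangle\le|z|^2|p|\,|p'|,$$
because $|z|^2I-2zz^T$ has operator norm $|z|^2$. Restoring the index $i$ and using (3),
$$\mathcal A\Psi=(\mathcal A-\mathcal B)\Psi\le\frac\beta4\,\mathbb E_U\operatorname{Av}\sum_i|y_i^x-y_i^{x'}|^2|p_i|\,|p_i'|.\tag{5}$$

Put $Z=\max_x\sum_i(e^{-2N_i^x}-e^{2\eta})_+$. We have $\sum|p_i||p_i'|\le1$ and $|p_i||p_i'|\le\delta^2$. By (4) and convexity, the sum in (5) is at most
$$|x-x'|^2e^{-(n-1)s}(e^{2\eta}+\delta^2Z).$$
By (3), the motion of $G$ adds to the drift of $\Psi$ the term
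$$-\frac\beta4e^{2\eta-(n-1)s}\,\mathbb E_U\operatorname{Av}|x-x'|^2.$$
The main terms cancel. Since $|x-x'|^2\le4$,
$$\frac d{ds}\mathbb E\Psi\le\beta\delta^2e^{-(n-1)s}\,\mathbb EZ.\tag{6}$$

*The remainder.* At most $|N^x|^2/\eta^2$ coordinates of $N^x$ exceed $\eta$ in modulus. Write $N^x=\sqrt s\,\zeta^x$. Then
$$Z\le\eta^{-2}\max_xe^{3|N^x|}\le\eta^{-2}e^{(n-1)s/2}\max_xe^{9|\zeta^x|^2/n}.$$
Since $\mathbb E e^{|\zeta^x|^2/4}=2^{m/2}$, Jensen's inequality bounds the mean of the last maximum by $(e^{Kn}2^{m/2})^{36/n}\le e^{54K}$. So the right side of (6) has integral at most $4e^{54K}\delta^2\eta^{-3}$.

At $s=0$, $\Psi$ is at most the left side of the asserted inequality. As $s\to\infty$, (4) shows that the points $y_i^x$, $x\in T$, coalesce for each $i$. Also $G$ converges in $L^2$ to a copy of $e^\eta\sqrt{n/(n-1)}\,g$, and this factor is at most $1+2\eta+3/n$. Therefore
$$\liminf_{s\to\infty}\mathbb E\Psi\ge\mathbb E\Phi+\mathbb E\min_T[H(x)-\langle g,x\rangle]-(K+2)\eta-3/n.$$
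Together with (6), this proves the theorem. ∎

## 3. The duality results

THEOREM 3.1 (*Weak Duality*). *Assume* (H1). *Let $T\subset S$ be nonempty and closed, and let $\lambda\ge0$ be bounded as $n\to\infty$, both being deterministic. For every $\varepsilon>0$, with high probability,*
$$\min_{x\in T}[f_0(x)+\lambda e(x)]\ \ge\ \lambda\sqrt c+\mathbb E\min_{x\in T}[f_0(x)-\lambda\langle g,x\rangle]-\varepsilon.\tag{7}$$
*The probability of failure is exponentially small in $n$.*

PROOF. We may assume that $\lambda>0$. Fix $r\in(0,1)$ and an $r$-net $T'\subset T$ with at most $(3/r)^n$ points. On the event of Lemma 2.1, replacing $T$ by $T'$ raises the left side of (7) by at most $Lr+\lambda\omega(r)$. It does not lower the right side.

Fix $\eta\in(0,1)$ and put
$$\Phi(y_1,\dots,y_m)=\Big(\eta^2+\sum_i\min\{d_i(y_i),h\}^2\Big)^{1/2}.$$
Then $\Phi(U_1x,\dots,U_mx)\le\eta+e(x)$. The gradient bounds of Theorem 2.1 hold with $\delta=h/\eta\to0$. By (1), $\mathbb E\Phi^2\ge c-o(1)$. By Poincaré's inequality, $\mathbb E\Phi\ge\sqrt c-o(1)$.

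Apply Theorem 2.1 to $T'$ with $H=f_0/\lambda$, and with $K'=\max\{K,\log(3/r)\}$ in place of $K$. The remainder is $(K'+2)\eta+o(1)$. The random variable $\min_{T'}[f_0+\lambda\Phi]$ is $\lambda$-Lipschitz on $SO(n)^m$, so it concentrates exponentially about its mean. It remains to choose $r$ small, then $\eta$ small, and then $n$ large. ∎

COROLLARY 3.1. *Assume* (H1) *and fix $\varepsilon>0$. Each of the following holds with high probability.*

(i) *If $\mathbb E\max_{x\in T}\langle g,x\rangle\le\sqrt c-\varepsilon$, then $T$ contains no feasible point of* (P). *In particular,* (P) *is infeasible if $c\ge1+\varepsilon$.*

(ii) *Let $f_0$ be $\rho_0$-convex, and let $(\lambda,\mu,\xi)$ be feasible for* (D), *with $\lambda$ bounded and objective value $\ell$. Then $f_0(x)\ge\ell-\lambda e(x)-\varepsilon$ for all $x\in S$. In particular, $\min(\mathrm P)\ge\ell-\varepsilon$.*

PROOF. For (i), take $f_0=0$ and $\lambda=1$, and note that $\mathbb E|g|\le1$. In (ii), $\xi$ minimizes the strongly convex function $f_0(x)+\mu(|x|^2-1)-\lambda\langle g,x\rangle$ over $\mathbb R^n$. Its minimum over $S$ is no smaller, so (7) applies with $T=S$. ∎

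REMARK 1. The threshold $c=1$ is attained by convex cones [13]. So, under (H1), no choice of nonconvex shapes remains feasible for larger $c$ than convex cones do.

## 4. Converse duality

Extend $d_i$ from $S$ to $\mathbb R^n$ by positive homogeneity. The extension is 3-Lipschitz. A *tangent field* is a Lipschitz, positively homogeneous map $W:\mathbb R^n\to\mathbb R^n$ with $\langle W(y),y\rangle=0$. For tangent fields $W_1,\dots,W_m$, write
$$b_i=\mathbb E|W_i(\theta)|^2,\quad u_i=\frac1n\mathbb E\|DW_i(\theta)\|^2,\quad b=\sum b_i,\quad u=\sum u_i.$$
These expectations are unchanged if $\theta$ is replaced by $g$.

LEMMA 4.1. *Assume* (H1) *and* (H2), *and let $c$ be bounded. There are tangent fields with $b\le c$, $\sqrt u\le\sqrt v+o(1)$ and*
$$\max_i\sup_S|W_i|\to0,\qquad\sum_i\mathbb E\,d_i(\theta+W_i(\theta))^2\to0.\tag{8}$$
*Moreover,*
$$v\le(1+o(1))\Big(c+2\sum_i\kappa_i\,\mathbb E\,d_i(\theta)\Big)+o(1).\tag{9}$$

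PROOF. Omit the index $i$. For $y\in S$ and large $n$, put
$$W(y)=\chi(y)\big(\pi(y)-\langle\pi(y),y\rangle y\big),\qquad\chi=\min\{1,(2-d/h)_+\},$$
and extend homogeneously. Then $|W|\le\min\{d,2h\}$ on $S$, and $W$ has a bounded Lipschitz constant. Where $d<h$ we have $W=\pi-y+\frac12d^2y$. Hence, on that set,
$$\|DW\|\le\|D\pi-I\|+\tfrac12\sqrt n\,d^2+2d,\qquad d(y+W(y))\le\tfrac32d(y)^2.$$
By (1), the sets $\{d_i\ge h\}$ contribute $o(1)$ to all the sums, and $\sum\mathbb Ed_i^4\le h^2c+o(1)$. This proves the first assertion.

Let $t$ be the tangential trace of $D\pi$. By (2), $(1-2k)\|D\pi\|^2\le t$ and $\|D\pi\|^2\le(n-1)/(1-2k)^2$. Thus, where $d<h$,
$$\|D\pi-I\|^2\le(n-1-t)+(1+o(1))\,n\,(2\kappa_id+d^2/2).$$
On the same set, the spherical divergence of $W$ is $t-(n-1)(1-d^2/2)$. The divergence has mean zero on $S$. Taking expectations and using (1) gives (9). ∎

The next lemma makes all these corrections at one point. Its proof uses conditioning as in Bolthausen [3], martingale increments as in [15, 6], and the sequential treatment of Haar matrices in [18, 12]. To handle order $n$ rotations, we collect them into a bounded number of groups.

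LEMMA 4.2. *Assume* (H1), *and let the tangent fields $W_i$ satisfy* (8). *Let $\xi:\mathbb R^n\to\mathbb R^n$ have bounded Lipschitz constant, with $\mathbb E|\xi(g)|^2=1$. Put $s=\mathbb E\langle g,\xi(g)\rangle$ and suppose that*
$$\liminf s>0,\qquad b\le s^2,\qquad\frac un\,\mathbb E\|D\xi(g)\|^2\le s^2+o(1).$$
*Then, for every $\varepsilon>0$, with high probability some $x\in S$ satisfies $e(x)\le\varepsilon$ and $f_0(x)\le\mathbb Ef_0(\xi(g))+\varepsilon$.*

PROOF. Fix $\eta\in(0,1/2)$. The constants $C$ below do not depend on $\eta$.

*Groups.* Replace each $W_i$ by $(1-\eta)W_i$, and redefine $b_i,u_i,b,u$ accordingly. The sum in (8) is now at most $(3\eta+o(1))^2$. Since $\max b_i\to0$, the indices can be divided into sets $I_1,\dots,I_J$, with $J$ depending only on $\eta$, such that $b^j:=\sum_{I_j}b_i\le\eta^3$. Put $u^j=\sum_{I_j}u_i$.

We realize the rotations as $U_i=V_iR_jR_0^T$ for $i\in I_j$, where all the $V_i$ and $R_j$ are independent and Haar distributed. Define
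$$w_i(y)=V_i^TW_i(V_iy),\qquad W^j=\sum_{i\in I_j}w_i,\qquad t_j=1\quad(j\ge1).$$
The objective is represented by
$$W^0(y)=\xi(y/s)-y,\qquad t_0=s^2.$$
Gaussian integration by parts gives $\mathbb E\operatorname{tr}D\xi=ns$. Consequently
$$b^0:=\mathbb E|W^0(sg)|^2=1-s^2,\qquad u^0:=\frac1n\mathbb E\|DW^0(sg)\|^2=\frac{\mathbb E\|D\xi\|^2}{ns^2}-1.$$
Thus $u^0$ is bounded, and $u(1+u^0)\le1-\eta$ for large $n$.

For fixed $y\in S$, the $w_i(y)$ are independent and orthogonal to $y$. Their laws are invariant under rotations fixing $y$. They are therefore centred, with covariances $b_iP_y/(n-1)$. Differentiating along a segment, and separating radial and tangential directions, also gives
$$\mathbb E|w_i(y)-w_i(y')|^2\le(b_i+2u_i)|y-y'|^2\qquad(y,y'\in\mathbb R^n).\tag{10}$$

*Martingales.* Let $B_0,\dots,B_J$ now be independent Brownian motions with covariance $\tau I/n$ at time $\tau$, independent of $V=(V_i)$. For $\tau\le t_j$, put
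$$M_j(\tau)=\mathbb E[W^j(B_j(t_j))\mid V,B_j(\tau)],\qquad\psi_j(\tau)=\mathbb E|M_j(\tau)|^2.$$
For $j\ge1$, write $M_j=\sum_{I_j}m_i$, where $m_i$ is the conditional expectation of $w_i(B_j(1))$. Given $B_j$, the $m_i$ are independent and centred. The functions $\psi_j$ are nondecreasing, and Poincaré's inequality gives
$$\mathbb E|w_i(B_j(1))-m_i(\tau)|^2\le u_i(1-\tau),\qquad0\le b^j-\psi_j(\tau)\le u^j(t_j-\tau).\tag{11}$$

For deterministic $\tau,\sigma\le t_j$ we claim that, in probability,
$$\langle M_j(\tau),B_j(\sigma)\rangle\to0,\qquad\langle M_j(\tau),M_j(\sigma)\rangle-\psi_j(\tau\wedge\sigma)\to0.\tag{12}$$
For $j=0$, both expressions have mean zero, since $M_0$ is a martingale and $\mathbb E\langle W^0(sg),g\rangle=0$. They have variance $O(1/n)$ by Poincaré's inequality.

For $j\ge1$, the first limit follows from the covariance formula and Jensen's inequality. For the second, let $\delta=\max_i\sup_S|W_i|$. Separating diagonal and off-diagonal terms gives, for fixed $y,y'$,
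$$\operatorname{Var}\langle W^j(y),W^j(y')\rangle\le\Big(2\delta^2+\frac4{n-1}\Big)|y|^2|y'|^2.$$
The mean of this inner product is bounded by $|y||y'|$ and depends only on the Gram matrix of $y,y'$. By (10), it is continuous in that matrix, uniformly in $n$ on bounded sets. Now take
$$y=B_j(\tau)+\sqrt{1-\tau}\,g',\qquad y'=B_j(\sigma)+\sqrt{1-\sigma}\,g'',$$
with independent copies $g',g''$ of $g$. Their Gram matrix concentrates, so the inner product concentrates about its mean in $L^1$. Averaging over $g',g''$ proves (12).

*Times.* Fix a vector $x_0$ with $|x_0|^2=s^2-b$. Define
$$\tau_j^0=0,\qquad\tau_j^{l+1}=|x_0|^2+\sum_{j'\ne j}\psi_{j'}(\tau_{j'}^l)\qquad(0\le j\le J).$$
By induction, $\tau_j^l$ is nondecreasing in $l$, with $\tau_0^l\le s^2$ and $\tau_j^l\le1-b^j$ for $j\ge1$. Put $\Delta_l=\max_{j\ge1}(1-\tau_j^l)$. By (11), $s^2-\tau_0^{l+1}\le u\Delta_l$. For $l\ge1$ it follows that
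$$\Delta_{l+1}\le\eta^3+u\Delta_l+u^0(s^2-\tau_0^l)\le\eta^3+(1-\eta)\Delta_{l-1}.$$
Hence there is an integer $k$, depending only on $\eta$, such that
$$t_j-\tau_j^k\le2\eta^2\qquad(0\le j\le J).\tag{13}$$

For $0\le l\le k$, consider the increments
$$\alpha_j^l=M_j(\tau_j^l)-M_j(\tau_j^{l-1}),\qquad\gamma_j^l=B_j(\tau_j^{l+1})-B_j(\tau_j^l),$$
where $M_j(\tau_j^{-1})$ means $0$. It suffices to argue along subsequences on which their finitely many mean squared lengths converge. Call an increment *negligible* if this limit is zero. By (12), for each $j$ the increments are asymptotically orthogonal, and their squared lengths converge in probability to these limits.

*Construction of the $R_j$.* We define $R_j$ on a growing subspace $E_j$, initially $\{0\}$. Round $l=0,\dots,k$ has two stages.

(a) For each $j$, let $\alpha'$ be the component of $\alpha_j^l$ orthogonal to $R_jE_j$. Draw a fresh uniform unit vector $\zeta\perp E_j$. Set $R_j\zeta=\alpha'/|\alpha'|$ and $x_j^l=|\alpha'|\zeta$, and enlarge $E_j$.

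(b) For each $j$, put $z_j^l=\mathbf 1_{l=0}\,x_0+\sum_{j'\ne j}x_{j'}^l$. Let $z'$ be its component orthogonal to $E_j$, and let $\gamma'$ be the component of $\gamma_j^l$ orthogonal to $R_jE_j$. Set $R_j(z'/|z'|)=\gamma'/|\gamma'|$, and enlarge $E_j$.

We omit a step if its increment is negligible or a vector to be normalized is zero. An omitted step (a) has $x_j^l=0$. After round $k$, extend the $R_j$ independently and uniformly to elements of $SO(n)$.

In (a), $\alpha_j^l$ is determined by $V$ and the past. In (b), $\gamma_j^l$ is a fresh isotropic Gaussian vector. So each step draws one more value of $R_j^{-1}$ or $R_j$ from its conditional Haar law. Equivalently, the mean of any bounded function of $(R_j)$ over all extensions of the current partial maps is a martingale. The final $R_j$ are therefore independent Haar matrices, independent of $V$.

The dimensions of the $E_j$ are bounded. By (12), $\alpha'=\alpha_j^l+o(1)$ and $\gamma'=\gamma_j^l+o(1)$, where errors now tend to zero in probability. Each fresh $\zeta$ is asymptotically orthogonal to $x_0$ and to all the subspaces already constructed. Hence $z'=z_j^l+o(1)$ and $|z_j^l|^2=\tau_j^{l+1}-\tau_j^l+o(1)$. It follows that
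$$R_jx_j^l=\alpha_j^l+o(1),\qquad R_jz_j^l=\gamma_j^l+o(1).$$
These relations hold trivially for negligible increments.

Put $x=x_0+\sum_{j,l}x_j^l$. Summing gives
$$R_jx=Y_j+o(1),\qquad Y_j:=B_j(\tau_j^{k+1})+M_j(\tau_j^k).\tag{14}$$
By (12) and (13), $1-2\eta^2-o(1)\le|x|^2\le1+o(1)$. Our candidate is $x^*=R_0x/|x|$.

*The objective.* We have $\xi(B_0(s^2)/s)=B_0(s^2)+M_0(s^2)$. By (11) and (13), this vector is within $C\eta$ of $Y_0$ in $L^2$. Also $|x^*-Y_0|\le2\eta^2+o(1)$, and $f_0(\xi(g))$ has variance $O(1/n)$. Thus
$$\mathbb P\big(f_0(x^*)>\mathbb Ef_0(\xi(g))+\varepsilon\big)\le C\eta^2/\varepsilon^2+o(1).$$

*The constraints.* For $i\in I_j$, let $Y_i^\circ=Y_j-m_i(\tau_j^k)$. This vector is independent of $V_i$, and
$$\mathbb E|Y_i^\circ|^2\le1,\qquad\mathbb E|Y_i^\circ-B_j(1)|^2\le2\eta^2+b^j\le3\eta^2.$$
Put $Z_i=Y_i^\circ+w_i(Y_i^\circ)$. By independence and homogeneity,
$$\sum_i\mathbb E\,d_i(V_iZ_i)^2\le\sum_i\mathbb E\,d_i(\theta+W_i(\theta))^2\le(3\eta+o(1))^2.$$
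By (10), (11) and (13),
$$\mathbb E|Y_j-Z_i|^2=\mathbb E|m_i(\tau_j^k)-w_i(Y_i^\circ)|^2\le4\eta^2u_i+6\eta^2(b_i+2u_i).$$
These bounds have sum at most $22\eta^2$. Therefore
$$\mathbb E\sum_j\sum_{i\in I_j}d_i(V_iY_j)^2\le C\eta^2+o(1).$$

Apply Lemma 2.1 to the rotations $(V_i)_{i\in I_j}$ for each of the $J$ groups. That lemma is uniform in the points. By (14), replacing $Y_j/|Y_j|$ by $R_jx/|x|$ therefore changes the vector of distances by $o(1)$ in Euclidean norm. Since $U_ix^*=V_iR_jx/|x|$, Markov's inequality gives
$$\mathbb P(e(x^*)>\varepsilon)\le C\eta^2/\varepsilon^2+o(1).$$
The event in the statement depends only on the $U_i$, and $\eta$ is arbitrary. ∎

THEOREM 4.1 (*Converse Duality*). *Assume* (H1) *and* (H2). *Let $f_0$ be $\rho_0$-convex and $\liminf c>0$. Suppose that* (D) *attains its maximum at $(\lambda,\mu,\xi)$, with $\lambda$ and $1/(\rho_0+\mu)$ bounded, and that*
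$$\frac vn\,\mathbb E\|D\xi(g)\|^2\le c+o(1).\tag{15}$$
*Then, for all $\varepsilon,\varepsilon'>0$, with high probability,*
$$\max(\mathrm D)-\lambda\varepsilon-\varepsilon'\ \le\ \min\{f_0(x):x\in S,\ e(x)\le\varepsilon\}\ \le\ \max(\mathrm D)+\varepsilon'.$$

PROOF. The first inequality is Corollary 3.1(ii).

By strong convexity, $\xi$ is determined by $(\lambda,\mu,g)$ and depends continuously on them. It is $\lambda/(2\rho_0+2\mu)$-Lipschitz in $g$. The dual objective is therefore differentiable in $(\lambda,\mu)$, with partial derivatives $\sqrt c-\mathbb E\langle g,\xi\rangle$ and $\mathbb E|\xi|^2-1$. At $\lambda=0$ the first of these is $\sqrt c>0$. So the maximum is interior, and
$$\mathbb E|\xi|^2=1,\qquad s=\mathbb E\langle g,\xi\rangle=\sqrt c\le1.$$
Since $\mathbb E\|D\xi\|^2\ge ns^2$, (15) shows that $v$ is bounded. The fields of Lemma 4.1 thus satisfy the hypotheses of Lemma 4.2. Finally, the two equations above give $\mathbb Ef_0(\xi)=\max(\mathrm D)$. ∎

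COROLLARY 4.1. *Assume* (H1) *and* (H2). *Let $f_0(x)=-\langle a,x\rangle$ with $|a|=1$, let $c\to c_\infty\in(0,1)$, and let $\limsup v\le1$. Then the conclusion of Theorem 4.1 holds, with $\max(\mathrm D)=-\sqrt{1-c}$ and $\lambda=\sqrt{c/(1-c)}$.*

PROOF. Here $\xi=(a+\lambda g)/(2\mu)$, and the dual objective is $\lambda\sqrt c-\mu-(1+\lambda^2)/(4\mu)$. At its maximum, $\xi=\sqrt{1-c}\,a+\sqrt c\,g$. Hence $\|D\xi\|^2=nc$. ∎

REMARK 2. By (9), the condition on $v$ in Corollary 4.1 follows from $c+2\sum\kappa_i\mathbb Ed_i(\theta)\le1$. This is linear in the moduli, like the sign condition of [10]. The next example satisfies $v\le1+o(1)$ although the linear sum has order $\sqrt n$.

EXAMPLE 4.1. Let $n$ be even, $Q=\operatorname{diag}(I_{n/2},-I_{n/2})$ and $m/n\to\alpha>0$. Take $f_0(x)=-\langle a,x\rangle$ with $|a|=1$, and $f_i(y)=\frac12\langle Qy,y\rangle$. Then $\rho_i=-\frac12$ and $\kappa_i=\frac12$.

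Write $y=(p\cos\phi,q\sin\phi)$ with unit vectors $p,q$, and put $t=\pi/4-\phi$. The density of $t$ is proportional to $(\cos2t)^{n/2-1}$. So $\sqrt{2n}\,t$ is asymptotically standard normal, with convergence of moments. For $0<t<\pi/4$ the nearest feasible point is $(p,q)/\sqrt2$, and for small $t>0$,
$$d_i=t+O(t^3),\qquad\|D\pi_i-I\|^2=1+(n-2)t^2(1+O(t)).$$
Hence $c\to\alpha/4$ and $v\to3\alpha/4$. For every $\alpha\le4/3$, Corollary 4.1 applies with limiting dual value $-\sqrt{1-\alpha/4}$.

Compare the dual of [10], with the sphere written as two inequalities of net multiplier $\mu$. The sign condition is $\mu\ge\frac12\sum\lambda_i$. Let $\sigma=\max_i|f_i(U_ia)|$, which tends to zero in probability. The Lagrangian is convex, and its value at $(1-2\sigma)a$ is at most $-1+2\sigma$. So that dual gives only $-1+o(1)$, the value obtained by deleting all $m$ constraints.

REMARK 3. Condition (15) cannot simply be omitted. Replace the inequalities of Example 4.1 by equations. The sets remain $\frac12$-weakly convex, and now $c\to\alpha/2$ and $v\to3\alpha/2$. Let $1<\alpha<2$, so that all the other hypotheses of Corollary 4.1 hold. The density of $t$ is $O(\sqrt n)$, so $\mathbb P(e(x)\le\varepsilon)\le(C\varepsilon)^m$ for fixed $x$. By Lemma 2.1,
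$$\mathbb P\big(\min_Se\le\omega(r)\big)\le e^{-n}+(3/r)^n(C\omega(r))^m.$$
This tends to zero for a small fixed $r$, so with high probability there are no nearly feasible points.

We have not shown that (15) is necessary in each instance. Nor have we shown that the points of Theorem 4.1 can be made exactly feasible.
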